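# The Gradient Complexity of Private Minibatch Methods for the Leading Principal Component in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many stochastic gradients are needed to find the leading principal component when each minibatch of gradients is released through a $\rho$-zero-concentrated differentially private mechanism. Records are $d\times d$ positive semidefinite matrices of norm at most one and of any rank. The goal is to capture the top eigenvalue of their mean up to error $\Delta$. For large $d$, $\rho\le1$ and $d^{-1/8}\le\Delta\le1/200$, we characterize the schedules of batch sizes $B_1,B_2,\dots$ that make this possible. With at most $d^{3/4}$ query points, and whatever the mechanisms, a schedule must satisfy
$$\sum_t\min\{1,\rho\lambda^2B_t^2/d\}=\Omega\big(\sqrt{\lambda/\Delta}\,\log d\big)\qquad\text{for every }\lambda\in[\Delta,1].$$
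Conversely, a nested variance reduction method with Gaussian perturbation succeeds whenever this holds with an extra factor $\Delta^{-\xi}\,\mathrm{polylog}(d)$, for any fixed $\xi>0$. Up to that factor, and for $\rho\ge d^{-1/8}$, the gradient complexity with $L$ distinct batch sizes is $\sqrt{d/\rho}\,\Delta^{-1-1/(2(3^L-1))}$.

## 1 INTRODUCTION

Principal component analysis (PCA) summarizes a dataset by the directions in which it varies most. In high dimension these directions are usually computed from products of the covariance matrix with vectors, and each product is estimated on a minibatch. With exact products the cost is understood. Accuracy $\Delta$ takes about $\Delta^{-1/2}\log d$ of them, and no algorithm does better [Simchowitz et al., 2018].

### 1.1 PCA WITH PRIVATE GRADIENTS

When records are sensitive, a standard approach is to privatize each minibatch gradient. Shang et al. [2021] proposed two such methods for PCA. DP-SPCA takes noisy stochastic steps of one kind. DP-VRPCA adds occasional full gradients for variance reduction. Their aim was to avoid the many passes that the power method makes when the eigengap is small. This raises two questions. How little work can a method of this type do? And does variance reduction help against the noise that privacy requires?

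Privacy changes the price of accuracy. Sampling error $\nu$ needs a batch of size about $\nu^{-2}$, so averaging many small batches is as good as using one large batch. Privacy error $\nu$ needs a batch of size about $\sqrt{d/\rho}/\nu$, so splitting a batch is wasteful. Yet the problem forces at least $\Delta^{-1/2}$ products. Computing all of them to error $\Delta$ costs $\sqrt{d/\rho}\,\Delta^{-3/2}$ gradients.

### 1.2 OUR MAIN CONTRIBUTIONS

The answers to both questions are governed by the *profile* of the batch sizes,
$$\Phi(\lambda)=\sum_t\min\Big\{1,\frac{\rho\lambda^2B_t^2}{d}\Big\}.\tag{1}$$
It counts how many products of error about $\lambda$ can be assembled from the batches. Our results concern the leading component. Unless stated otherwise, $d$ is large, $\rho\le1$ and $d^{-1/8}\le\Delta\le1/200$.

• **A necessary condition.** Every algorithm with at most $d^{3/4}$ query points needs $\Phi(\lambda)=\Omega(\sqrt{\lambda/\Delta}\log d)$ in the worst case, at each scale $\lambda\in[\Delta,1]$ (Theorem 4). The mechanisms may be any $\rho$-zCDP functions of the gradients in a batch, so they may clip, project or quantize.

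• **A matching algorithm.** Nested variance reduction succeeds on every schedule with $\Phi(\lambda)\ge(\lambda/\Delta)^{1/2+\xi}\,\mathrm{polylog}(d)$ at all these scales (Theorem 3). With its default schedule it reads each record once and uses $\tilde O(\sqrt{d/\rho}/\Delta+\Delta^{-2})$ gradients, for every $\Delta\in(0,1)$ (Theorem 2).

• **The value of variance reduction.** Each additional batch size strictly improves the optimal exponent of $1/\Delta$ (Table 1).

• **An information bound for the eigenvector problem.** With at most $d^{3/4}$ query points, arbitrarily compressed matrix–vector products must carry $\Omega(d\log d/\sqrt\Delta)$ bits in total (Theorem 5).

Table 1: Optimal number of gradients in units of $\sqrt{d/\rho}$, for $\rho\ge d^{-1/8}$ (Corollary 1). The first three rows are tight up to $\Delta^{-\xi}\mathrm{polylog}(d)$, and the last up to $\mathrm{polylog}(d)$.

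| **Distinct batch sizes** | **Typical method** | **Gradient complexity** |
|---|---|---|
| 1 | noisy SGD, with or without momentum | $\Delta^{-5/4}$ |
| 2 | anchor batches and inner batches | $\Delta^{-17/16}$ |
| $L$ (fixed) | nested variance reduction | $\Delta^{-1-1/(2(3^L-1))}$ |
| unrestricted | nested variance reduction | $\Delta^{-1}$ |

Section 2 reviews earlier work and Section 3 defines the model. Section 4 gives the algorithm, and Section 5 gives the lower bounds and their consequences. Section 6 concludes. All proofs are in the Supplementary Materials.

## 2 RELATED WORK

### 2.1 DIFFERENTIALLY PRIVATE PCA

Dwork et al. [2014] showed that perturbing the covariance matrix gives nearly optimal worst-case error. Hardt and Price [2014] analyzed the noisy power method. Shang et al. [2021] added noise to stochastic updates, including the variance-reduced update of Shamir [2015]. Liu et al. [2022] treated matrix-valued records, as we do, with private mean estimation on disjoint minibatches. Düngler and Sanyal [2026] study several components in that setting. Gu et al. [2026] improve the dependence on the gap by reusing the whole dataset at every step. These works bound the error or the number of records. Our subject is the number of gradients and how they can be divided among iterations.

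### 2.2 GRADIENT COMPLEXITY

Our oracle model follows Menart and Nikolov [2025]. They proved lower bounds for private and information-limited oracles in nonsmooth convex optimization. Our hard matrix is the near-critical deformed Wigner matrix of Simchowitz et al. [2018], who showed that each exact product increases the overlap with a planted vector only slightly. The new step is to show that a whole adaptive sequence of responses, carrying at most a small multiple of $d$ nats, makes no more progress than their bound allows for a constant number of exact products.

The algorithm combines known tools. These are shift-and-invert [Garber et al., 2016], accelerated proximal outer loops [Frostig et al., 2015, Lin et al., 2015], iterative refinement, and recursion in the manner of Spielman and Teng [2014]. Zhou et al. [2018] used nested batch sizes against sampling noise. We treat a run as one random matrix applied to a random start, as in Jain et al. [2016].

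## 3 PRELIMINARIES AND DEFINITIONS

### 3.1 NOTATIONS

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $P_U$ for the projector onto a subspace $U$. A symmetric matrix has eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$ and top unit eigenvector $v_1$. We put $\ell=\ln(8d/\Delta)$, and $\tilde O$ hides powers of $\ell$. The parameter $\xi\in(0,1/4]$ is fixed. Constants in upper bounds may depend on $\xi$, and those in lower bounds are absolute.

### 3.2 PROBLEM SETUP

A *record* is a symmetric matrix with $0\preceq A_i\preceq I$, for example $x_ix_i^\top$ with $\|x_i\|\le1$. Records are drawn independently from a distribution with mean $A$. For a finite sum, this is the uniform distribution on the dataset. A *gradient* is a product $A_iv$. An algorithm *solves PCA to accuracy $\Delta$* if, for every distribution, with probability at least $2/3$ it returns a unit vector with
$$v^\top Av\ge\sigma_1(A)-\Delta.\tag{2}$$
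No eigengap is assumed. If $\sigma_1-\sigma_2\ge2\Delta$, then (2) implies $\langle v,v_1\rangle^2\ge1/2$.

### 3.3 SOME ASSUMPTIONS

Throughout, $d\ge3$, $0<\rho\le1$ and $0<\Delta<1$. Some results also need the following.

**Assumption 1 (High dimension)** *The dimension $d$ exceeds a sufficiently large constant, and $d^{-1/8}\le\Delta\le1/200$.*

### 3.4 DIFFERENTIAL PRIVACY

**Definition 1 (zCDP [Bun and Steinke, 2016])** *A mechanism is $\rho$-zCDP if, whenever one record is replaced, the Rényi divergence of each order $a>1$ between the two output laws is at most $\rho a$.*

We use three facts from that paper.

- Adding $\mathcal N(0,I/(2\rho))$ to a function of $\ell_2$-sensitivity one is $\rho$-zCDP.
- $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP.
- If $M$ records are replaced, the Kullback–Leibler divergence between the output laws is at most $\rho M^2$.

**Definition 2 (Private gradient oracle)** *In call $t$, the algorithm uses its coins and earlier responses to choose a batch size $B_t$, a nonempty finite set $Q_t\subset\mathbb R^d$ of query points, and a mechanism. The oracle draws $B_t$ fresh records and applies the mechanism, with fresh randomness, to gradients $A_iv$ with $v\in Q_t$. The response must be $\rho$-zCDP as a function of these $B_t$ records.*

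The number of query points is $\sum_t|Q_t|$, and $N$ is the number of gradients evaluated. Each record and each query point is used at least once, so $N\ge\sum_tB_t$ and $N\ge\sum_t|Q_t|$. Computation and memory are unrestricted.

The parameter $\rho$ refers to one call, before any amplification by sampling. Noise that is correlated across calls [Kairouz et al., 2021] is outside the model.

## 4 NESTED VARIANCE REDUCTION FOR PRIVATE PCA

### 4.1 THE ALGORITHM

The algorithm, DP-NVRPCA, sees the data only through *requests* $\mathrm{Grad}(x,\nu)$, which estimate $Ax$ to error $\nu\|x\|$. Each request is served by its own predetermined group of calls, whose sizes satisfy
$$\bar B:=\Big(\sum_{t\in\text{group}}B_t^2\Big)^{1/2}\ \ge\ B(\nu):=C_1\Big(\frac{\sqrt{d\ell/\rho}}{\nu}+\frac{\ell}{\nu^2}\Big).\tag{3}$$
Here $C_1$ is a large constant. By default the group is one call of size $\lceil B(\nu)\rceil$. Each call releases
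$$g_t=\sum_{i\in\text{batch }t}A_i\frac{x}{\|x\|}+\mathcal N\Big(0,\frac{I}{2\rho}\Big).$$
The request returns $\|x\|\sum_tB_tg_t/\bar B^2$, or $0$ if $x=0$.

Let $R=R(\xi)$ be a large constant, $\omega=1-R^{-1/2}$ and $h=\lceil3\sqrt R\ln R\rceil$. Given a shift $s\in[\sigma_1,1]$, Algorithm 1 solves linear systems in $M_\lambda=(s+\lambda)I-A$. A request made by Refine plays the role of an anchor gradient. The correction that follows is computed from systems with the larger shift $R\lambda$, which tolerate more noise.

**Algorithm 1** Nested linear solver

Refine$(\lambda,\alpha,y)$:
1. Set $x=0$.
2. Repeat $\lceil\log_2(2/\alpha)\rceil$ times: $x\leftarrow x+\mathrm{Rough}\big(\lambda,\ y-(s+\lambda)x+\mathrm{Grad}(x,\alpha\lambda/12)\big)$.
3. Return $x$.

Rough$(\lambda,y)$:
1. If $\lambda\ge2$, return $y/\lambda$. Otherwise set $w_{-1}=w_0=0$.
2. For $i=0,\dots,h-1$, set $w_{i+1}=(1+\omega^2)\big(y+(R-1)\lambda\,\mathrm{Refine}(R\lambda,R^{-3},w_i)\big)-\omega^2w_{i-1}$.
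3. Return $\mathrm{Refine}(R\lambda,R^{-3},w_h)$.

**Algorithm 2** DP-NVRPCA

**Initialize:** $s=\mu=1$, $K=\lceil30\ell\rceil$, $\alpha=1/(4K)$.
1. Draw a uniform unit vector $z_0$. Set $z_i=\mathrm{Refine}(\mu,\alpha,z_{i-1})$ for $i=1,\dots,K$.
2. Let $\hat\gamma=\min_i\|z_{i-1}\|/\|z_i\|$, attained at $i^*$.
3. If $\mu\le\Delta$, **output** $z_{i^*}/\|z_{i^*}\|$.
4. Otherwise set $s\leftarrow\min\{1,s+5\mu/4-\hat\gamma\}$, then $\mu\leftarrow\mu/2$, and return to Step 1.

### 4.2 PRIVACY AND UTILITY GUARANTEES

**Theorem 1 (Privacy Guarantee for DP-NVRPCA)** *Every call satisfies Definition 2. The whole run is $\rho$-zCDP as a function of the sequence of records read.*

**Theorem 2 (Utility Guarantee for DP-NVRPCA)** *With the default batches, DP-NVRPCA solves PCA to accuracy $\Delta$ with $O(\ell^2\Delta^{-1/2-\xi})$ calls, one query point per call, and*
$$N=O\Big(\frac{\ell^4\sqrt{d/\rho}}{\Delta}+\frac{\ell^5}{\Delta^2}\Big).$$

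**Theorem 3 (Sufficient Schedules)** *Let Assumption 1 hold. Suppose that a finite list of batch sizes satisfies*
$$\Phi(\lambda)\ge\Gamma\,(\lambda/\Delta)^{1/2+\xi}\quad\text{for all }\lambda\in[\Delta,1],\tag{4}$$
*where $\Gamma=C_2\ln^6d$ and $C_2$ is a large constant. Then DP-NVRPCA solves PCA to accuracy $\Delta$ using each entry of the list for at most one call, in a suitable order.*

**Remark 1** *The saving comes from the fact that most products can be crude. Only $\tilde O((\lambda/\Delta)^{1/2+\xi})$ requests need error below $\lambda$. The whole run therefore costs, up to logarithms, as much as one product of error $\Delta$.*

## 5 LOWER BOUNDS AND OPTIMAL SCHEDULES

### 5.1 NECESSARY SCHEDULES

For the lower bound we also allow *exact calls*, which return $Av$ for $v\in Q_t$ with no privacy. They count as $B_t=\infty$ in (1), and they model the full gradients of DP-VRPCA.

**Theorem 4 (Necessary Schedules)** *Let Assumption 1 hold. Suppose that an algorithm solves PCA to accuracy $\Delta$ with at most $d^{3/4}$ query points. For every $\lambda\in[\Delta,1]$ there is a distribution on which*
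$$\mathbb E\,\Phi(\lambda)\ge c\sqrt{\lambda/\Delta}\,\ln d,\tag{5}$$
*where $c>0$ is absolute. This holds even if the algorithm is promised $\sigma_1-\sigma_2\ge2\Delta$ and only has to achieve $\langle v,v_1\rangle^2\ge1/2$ with probability $2/3$.*

**Remark 2** *The hard records have high rank. Some condition of this kind, and some limit on the query points, are unavoidable for arbitrary mechanisms. One generic gradient determines a rank-one record, and $d$ gradients determine any record. In either case a single call could release a perturbed covariance matrix.*

Theorem 4 follows from a result that does not mention privacy. Let
$$Y=\beta uu^\top+W,\qquad\beta=1+\eta,\qquad u\sim\mathcal N(0,I/d).\tag{6}$$
Here $W$ is an independent GOE matrix. That is, $W$ is symmetric, with independent centered Gaussian entries of variance $1/d$ above the diagonal and $2/d$ on it.

In call $t$, a *channel algorithm* uses its coins and earlier responses to choose query points $Q_t$, a probability measure $\pi_t$, and a family of densities $p_t(\cdot\mid\cdot)$ with respect to $\pi_t$. It receives a response $o_t$ with density $p_t(\cdot\mid YQ_t)$, where $YQ_t=(Yv)_{v\in Q_t}$. The *leakage* of the call is
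$$\iota_t=\max\{0,\ \ln p_t(o_t\mid YQ_t)\}.$$
A call may instead return $YQ_t$ itself, and then $\iota_t=\infty$.

**Theorem 5 (Information Needed for an Eigenvector)** *There is an absolute $c_0>0$ with the following property. Let $d^{-1/16}\le\eta\le2/5$, and let a channel algorithm with at most $d^{3/4}$ query points output a unit vector $v$. Then*
$$\Pr\Big[\langle v,v_1(Y)\rangle^2\ge\tfrac12\ \text{ and }\ \sum_t\min\{1,\iota_t/d\}\le\frac{c_0\ln d}{\eta}\Big]\to0$$
*as $d\to\infty$, uniformly in $\eta$ and in the algorithm.*

**Remark 3** *With high probability $\|Y\|\le4$ and the eigengap of $Y$ is at least $\eta^2/2$. A $b$-bit response has leakage at most $b\ln2$, by taking $\pi_t$ uniform. Hence $\Omega(d\log d/\eta)$ bits are needed, however the products are compressed. For exact products we recover the order of the bound of Simchowitz et al. [2018] in this range of $\eta$.*

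### 5.2 THE VALUE OF VARIANCE REDUCTION

Let $N_L$ be the smallest worst-case number of gradients among algorithms that solve PCA to accuracy $\Delta$ under Definition 2 and take their batch sizes, possibly adaptively, from a fixed set of $L$ values. Let $N_\infty$ be the same quantity with unrestricted batch sizes.

**Corollary 1 (Gradient Complexity)** *Let Assumption 1 hold, let $\rho\ge d^{-1/8}$, and put $e_L=1+\frac1{2(3^L-1)}$.*

*(a) For every $L\ge1$,*
$$c\ln d\,\sqrt{d/\rho}\,\Delta^{-e_L}\ \le\ N_L\ \le\ 4L\Gamma\sqrt{d/\rho}\,\Delta^{-e_L-\xi}.$$

*(b) $N_\infty=\tilde\Theta(\sqrt{d/\rho}/\Delta)$.*

*(c) If $\Delta=d^{-a}$ for a fixed $a\in(0,1/8]$, then $\Theta(\log\log d)$ batch sizes are necessary and sufficient to come within a polylogarithmic factor of $N_\infty$.*

**Corollary 2 (Anchors and Inner Steps)** *Let Assumption 1 hold and let $1\le m\le\Delta^{-1/2}$. Suppose that an algorithm as in Theorem 4 makes at most $m$ exact calls and at most $T$ other calls, each of size at most $B$. Then*
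$$TB^2\ge\frac{d}{\rho\,m^3\Delta^2}.$$
*Conversely, $m$ private calls of size $\lceil\sqrt{d/\rho}/\Delta\rceil$ and $\max\{\Delta^{-1/2},d/(\rho B^2m^3\Delta^2)\}$ calls of size $B$ suffice, once both counts are multiplied by $\Gamma\Delta^{-\xi}$ and rounded up.*

## 6 CONCLUSIONS

In high dimension, the profile (1) decides whether a schedule of private minibatches can find the leading principal component, up to a factor $\Delta^{-\xi}\mathrm{polylog}(d)$ and within the limit of $d^{3/4}$ query points. Variance reduction gives a polynomial saving over every method with a single batch size, and deeper nesting gives further polynomial savings.

Our lower bounds do not cover general $(\epsilon,\delta)$-DP mechanisms, records restricted to rank one, or $\Delta<d^{-1/8}$. We also leave open the dependence on the number of components.

## SUPPLEMENTARY MATERIALS

We use the following published facts.

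**(F1)** If $X_i$ are independent centered symmetric $d\times d$ matrices with $\|X_i\|\le c_i$, then $\Pr[\|\sum X_i\|\ge t]\le2d\exp(-t^2/(8\sum c_i^2))$ [Tropp, 2012].

**(F2)** A $d\times d$ matrix $G$ of independent standard Gaussians has $\Pr[\|G\|>2\sqrt d+t]\le e^{-t^2/2}$. The matrix $W$ in (6) has $\Pr[\|W\|>2+t]\le2e^{-dt^2/4}$ [Davidson and Szarek, 2001].

**(F3)** Any fixed unit vector is the first vector of a random orthonormal basis in which $W$ is tridiagonal. The diagonal entries have law $\mathcal N(0,2/d)$, and the $i$-th off-diagonal entry has law $\chi_{d-i}/\sqrt d$ [Dumitriu and Edelman, 2002].

### A PROOFS OF THEOREMS 1–3

**Proof of Theorem 1.** Any two records satisfy $\|A_i-A_i'\|\le1$. The sum in $g_t$ therefore has sensitivity one, and each call is $\rho$-zCDP. Replacing one record changes the conditional law, given the past, of only one response. The same Rényi bound thus holds for the whole transcript. ∎

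For the utility analysis, write the noise of call $t$ as $G_tx/(\|x\|\sqrt{2\rho})$, where $G_t$ is a fresh standard Gaussian matrix. This does not change the law of the run. A request then returns $\hat Ax$, where
$$\hat A=\sum_t\frac{B_t}{\bar B^2}\Big(\sum_{i\in\text{batch }t}A_i+\frac{G_t}{\sqrt{2\rho}}\Big).$$
The sequence of tolerances $\nu$ is deterministic. So all the matrices $\hat A$ can be drawn in advance, independently of the starting vectors.

Call a request *accurate* if $\|\hat A-A\|\le\nu$. The Gaussian part of $\hat A$ has the law of $G/(\bar B\sqrt{2\rho})$. For the sampling part, (F1) applies with $\sum c_i^2=\sum_tB_t^3/\bar B^4\le1/\bar B$. By (3), (F1) and (F2), a request is accurate except with probability $e^{-C\ell}$, where $C$ can be made as large as we wish by increasing $C_1$.

**Lemma 1** *Suppose that $\sigma_1\le s\le1$, $\alpha\le1$, and all requests are accurate. Then, for every $y$,*
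$$\|M_\lambda\mathrm{Rough}(\lambda,y)-y\|\le\tfrac12\|y\|,\qquad\|M_\lambda\mathrm{Refine}(\lambda,\alpha,y)-y\|\le\alpha\|y\|.$$

*Proof.* Both procedures are linear in $y$, so take $\|y\|=1$. We use downward induction on $\lambda$.

*Refine, given the bound for Rough at the same $\lambda$.* Let $r=y-M_\lambda x$ and suppose that $\|r\|\le1$, as holds at the start. Then $\|x\|\le2/\lambda$. The input to Rough is therefore $r+e$ with $\|e\|\le\alpha/6$. The next residual has norm at most
$$\tfrac12\|r+e\|+\|e\|\le\tfrac12\|r\|+\alpha/4.$$
After $k$ steps the residual is at most $2^{-k}+\alpha/2$, which gives the claim.

*Rough.* If $\lambda\ge2$, then $\|M_\lambda/\lambda-I\|=\|sI-A\|/\lambda\le1/2$. Otherwise put $F=(R-1)\lambda M_{R\lambda}^{-1}$. Then
$$0\preceq F\preceq(1-1/R)I,\qquad M_\lambda=(I-F)M_{R\lambda}.$$
Let $w^*=(I-F)^{-1}y$, so that $\|w^*\|\le R$, and let $e_i=w_i-w^*$. The bound for Refine at $R\lambda$ gives
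$$e_{i+1}=2\omega F'e_i-\omega^2e_{i-1}+\zeta_i,\qquad F'=\frac{1+\omega^2}{2\omega}F,\qquad\|\zeta_i\|\le2R^{-3}\|w_i\|.$$
Since $1-2\omega/(1+\omega^2)\le(1-\omega)^2=1/R$, we have $\|F'\|\le1$. In terms of the Chebyshev polynomials of the second kind,
$$e_i=\omega^iU_i(F')e_0-\omega^{i+1}U_{i-1}(F')e_{-1}+\sum_{j<i}\omega^{i-1-j}U_{i-1-j}(F')\zeta_j.$$
We have $\|U_i(F')\|\le i+1$ and $\sum_i(i+1)\omega^i=R$. Hence
$$\|e_i\|\le(2i+1)\omega^iR+2R^{-2}\max_{j<i}\|w_j\|.$$
As $(2i+1)\omega^i\le2\sqrt R$, induction on $i$ gives $\|w_i\|\le4R^{3/2}$. Therefore $\|e_h\|\le(2h+1)R^{-2}+8R^{-1/2}$. The returned vector $x$ satisfies
$$M_\lambda x-y=(I-F)\big(e_h+M_{R\lambda}x-w_h\big).$$
Its norm is at most $\|e_h\|+4R^{-3/2}$, which is at most $1/2$ for large $R$. ∎

**Lemma 2** *The requests can be divided into classes indexed by $\lambda\in\{\Delta,2\Delta,4\Delta,\dots\}\cap[\Delta,1]$. Class $\lambda$ has $O(\ell^2(\lambda/\Delta)^{1/2+\xi})$ requests, each with $\nu=\Omega(\lambda/\ell)$.*

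*Proof.* An inner invocation of Refine makes $g=\lceil\log_2(2R^3)\rceil$ requests and at most $g(h+1)$ invocations at the next level. Choose $R$ so large that $g(h+1)\le R^{1/2+\xi}$.

Call one execution of Steps 1–4 of Algorithm 2 a *phase*. The phase with parameter $\mu$ makes $O(K\log K\cdot R^{j(1/2+\xi)})$ requests at level $\lambda'=\mu R^j$. Each has $\nu=\Omega(\lambda'/\ell)$, and $\Delta/2<\lambda'<2R$. Assign these requests to the largest class index that is at most $\max\{\lambda',\Delta\}$. Summing the geometric series over $j$ and over $\mu=1,1/2,\dots$ gives the count. ∎

**Proof of Theorem 2.** By Lemma 2 and a union bound, all requests are accurate with probability at least $0.9$. Fix such matrices $\hat A$. We show that each phase preserves the invariant $0\le s-\sigma_1\le\mu$, which holds initially.

Put $\gamma=s+\mu-\sigma_1\in[\mu,2\mu]$, so that $\|M_\mu^{-1}\|=1/\gamma$. We have $z_i=S_iz_{i-1}$ for matrices $S_i$ that do not depend on $z_0$. Lemma 1 gives $\|S_i-M_\mu^{-1}\|\le\alpha/\gamma$. Hence
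$$\|\gamma^KS_K\cdots S_1-(\gamma M_\mu^{-1})^K\|\le(1+\alpha)^K-1\le\tfrac12,$$
and so $\|S_K\cdots S_1\|\ge\gamma^{-K}/2$.

Except with probability $2\sqrt d\,e^{-3\ell}$, the inner product of $z_0$ with a top right singular vector of this product is at least $2e^{-3\ell}$ in absolute value. Then $\|z_K\|\ge\gamma^{-K}e^{-3\ell}$, and
$$\gamma/(1+\alpha)\le\hat\gamma\le e^{1/10}\gamma.$$
Thus $|\hat\gamma-\gamma|\le\gamma/8\le\mu/4$, and Step 4 preserves the invariant. The exceptional probabilities sum to less than $0.1$ over all phases.

In the last phase, Lemma 1 gives $\|M_\mu z_{i^*}\|\le(1+\alpha)\|z_{i^*-1}\|$. The output $v$ therefore satisfies
$$\sigma_1-v^\top Av=v^\top M_\mu v-\gamma\le(1+\alpha)\hat\gamma-\gamma\le\gamma/2\le\Delta.$$

The number of calls follows from Lemma 2. The number of gradients is
$$O\Big(\sum_\lambda\ell^2(\lambda/\Delta)^{1/2+\xi}\Big(\frac{\ell^{3/2}\sqrt{d/\rho}}{\lambda}+\frac{\ell^3}{\lambda^2}\Big)\Big).$$
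Since $1/2+\xi<1$, the class $\lambda=\Delta$ dominates this sum. ∎

**Proof of Theorem 3.** The proof of correctness above used only (3). It remains to form disjoint groups satisfying (3).

Under Assumption 1 the first term of $B(\nu)$ dominates. A request of class $\lambda$ therefore has $B(\nu)=O(\ell^{3/2}\sqrt{d/\rho}/\lambda)$. Give entry $t$ the weight $\min\{1,\rho\lambda^2B_t^2/d\}$. For a suitable constant $C$, any group of total weight at least $C\ell^3$ can serve the request.

Let $P=O(\ell)$ be the number of classes. Sort the list in decreasing order and deal it cyclically to the classes. The weights are decreasing and at most one, so class $\lambda$ receives weight at least $\Phi(\lambda)/P-1$. Within each class, form groups greedily, each of weight between $C\ell^3$ and $C\ell^3+1$. By Lemma 2, the class needs total weight $O(\ell^5(\lambda/\Delta)^{1/2+\xi})$. Condition (4) provides this, because $\ell=O(\ln d)$. ∎

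### B PROOF OF THEOREM 5

Throughout this section $d$ is large. Note that $\beta^2\le2$ and $\beta^2-1\le3\eta$.

**Lemma 3** *With probability $1-o(1)$,*
$$\|Y\|\le4,\qquad\sigma_1(Y)-\sigma_2(Y)\ge\eta^2/2,\qquad\langle u,v_1(Y)\rangle^2\ge\eta^2/3.$$

*Proof.* With probability $1-o(1)$ we have $\|W\|\le2+d^{-1/4}$ by (F2), and $\|u\|^2=1+O(\sqrt{\ln d/d})$. This gives the first claim.

Apply (F3) with first vector $u/\|u\|$, and let $k=\lceil\sqrt d\rceil$. Let $H$ be the adjacency matrix of a path on $k$ vertices, with $\beta$ added to its first diagonal entry. With probability $1-o(1)$, the leading $k\times k$ block of $Y$ is within $d^{-1/4}$ of $H$ in norm.

For $x=(1,\beta^{-1},\dots,\beta^{-k+1})$, the vector $Hx-(\beta+\beta^{-1})x$ vanishes except for its last entry, which is $-\beta^{-k}$. Hence
$$\sigma_1(Y)\ge2+\frac{\eta^2}{1+\eta}-2d^{-1/4}\ge\|W\|+\frac{\eta^2}2.$$
The other two claims follow from $\sigma_2(Y)\le\|W\|$ and $\sigma_1(Y)\le\|W\|+\beta\langle u,v_1\rangle^2$. ∎

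Append a call that queries the output $v$ and has a constant response. Then pad with empty calls, so that there are exactly $D=\lfloor d^{3/4}\rfloor+1$ calls and at most $D$ query points. The added calls have zero leakage.

Let $V_t$ be the span of $Q_1,\dots,Q_t$, and let $q_t=\|P_{V_t}u\|^2$. Let $\mathcal F_t$ be generated by all coins of the algorithm, the first $t$ responses, and the values $Yw$ and $\langle u,w\rangle$ for $w\in V_t$. These extra values are used only in the analysis.

The next lemma says that $\mathcal F_t$ reveals little about $u$ outside $V_t$.

**Lemma 4** *Given $\mathcal F_t$, the vector $P_{V_t^\perp}u$ is Gaussian on $V_t^\perp$, with some mean $m_t$ and covariance $\theta_tI/d$, where $\theta_t=1/(1+\beta^2q_t)$. The compression of $W$ to $V_t^\perp$ is conditionally independent of it and is a GOE matrix with the original entry variances. With probability $1-o(1)$,*
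$$\|m_t\|^2\le3\eta q_t+3d^{-1/4}\quad\text{for all }t\le D.\tag{7}$$

*Proof.* We add one unit query vector $w$ at a time, orthogonal to the current span. First reveal $\langle u,w\rangle$. By isotropy it is independent of the remaining part $u'$ of $u$.

Next reveal $Yw$. Its components in the old span are already known, by symmetry of $Y$. Its component along $w$ reveals only $w^\top Ww$. Its remaining part is $\beta\langle u,w\rangle u'$ plus independent $\mathcal N(0,I/d)$ noise. This adds $d\beta^2\langle u,w\rangle^2$ to the precision of $u'$ and does not involve the remaining block of $W$.

Responses are drawn from revealed values with fresh randomness, so they do not change the conditional law. This proves the first two claims.

For (7), write $P_{V_t^\perp}u=m_t+z$. Then
$$\|u\|^2=q_t+\|m_t\|^2+2\langle m_t,z\rangle+\|z\|^2.$$
By symmetry and Chebyshev's inequality, with conditional probability at least $1/4$ we have both $\langle m_t,z\rangle\ge0$ and $\|z\|^2\ge\theta_t(1-(D+2\sqrt d)/d)$. Therefore
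$$\Pr\Big[q_t+\|m_t\|^2+\theta_t\Big(1-\frac{D+2\sqrt d}{d}\Big)>1+d^{-1/4}\Big]\le4\Pr\big[\|u\|^2>1+d^{-1/4}\big]\le4e^{-\sqrt d/8}.$$
Outside this event, $\|m_t\|^2\le1-\theta_t-q_t+3d^{-1/4}$. Since $1-\theta_t\le\beta^2q_t$, a union bound over $t$ gives (7). ∎

We now divide the calls into *stages*. Put $t_0=0$. Let $t_{j+1}$ be the first $t>t_j$ with $\sum_{t_j<i\le t}\iota_i>d/1024$, or $D$ if there is none. These are stopping times for $(\mathcal F_t)$, so Lemma 4 applies at them.

**Lemma 5** *Let $3d^{-1/4}\le f\le2^{-11}$. On the event $\|m_{t_j}\|^2\le f$,*
$$\Pr\big[q_{t_{j+1}}>q_{t_j}+64f\ \big|\ \mathcal F_{t_j}\big]\le De^{-df}.$$

*Proof.* Condition on $\mathcal F_{t_j}$ and work in $V_{t_j}^\perp$. Within this proof, $u$, $W$ and $Y$ denote their compressions to that space, and queries are projected onto it. The remaining part of each product is already known. Thus $u\sim\mathcal N(m,\theta I/d)$ with $\|m\|^2\le f$ and $\theta\le1$.

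Fix $t>t_j$. We bound the probability $\mathsf p$ that $t\le t_{j+1}$ and that $t$ is the first call with $q_t>q_{t_j}+64f$.

*Step 1: change of measure.* Let $\tau$ be the responses to calls $t_j+1,\dots,t-1$. If one of these calls returns exact products, the stage ends before $t$. We may therefore replace such calls by constant responses when bounding $\mathsf p$.

The transcript $\tau$ determines the span $U$ of the queries of these calls. It also determines the larger span $U^+$ that includes $Q_t$. The measures $\pi_i$ compose to a probability measure $\pi$ on transcripts.

Let $p(\tau\mid Y)$ be the product of the response densities, replaced by zero when it exceeds $e^{d/1024}$. No replacement occurs when $t\le t_{j+1}$. For fixed $\tau$, this function depends on $Y$ only through $YP_U$. For every symmetric matrix $Z$, we have $\int p(\tau\mid Z)\,d\pi\le1$.

For fixed $\tau$, put $a=P_Uu$ and $a^+=P_{U^+}u$, and let
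$$E=\{\|a\|^2\le64f<\|a^+\|^2\}.$$
Let $\Lambda_u$ be the density of the law of $(\beta uu^\top+W)P_U$ with respect to that of $WP_U$, evaluated at $WP_U$. Put $\Lambda_\tau=\mathbb E_u[\mathbf 1_E\Lambda_u]$. Then
$$\mathsf p\le\int\mathbb E_W\big[p(\tau\mid W)\Lambda_\tau\big]\,d\pi(\tau).$$

Take $r=1/(512\beta^2f)\ge2$, and let $\|\cdot\|_r$ be the $L^r$ norm over $W$. Hölder's inequality gives
$$\mathbb E_W[p\Lambda_\tau]\le(\mathbb E_Wp)^{1-1/r}\big(\mathbb E_W[p\Lambda_\tau^r]\big)^{1/r}\le(\mathbb E_Wp)^{1-1/r}\,e^{d/(1024r)}\,\|\Lambda_\tau\|_r.$$
By Jensen's inequality, $\int(\mathbb E_Wp)^{1-1/r}d\pi\le1$. Since $1/r\le1024f$, we obtain
$$\mathsf p\le e^{df}\sup_\tau\|\Lambda_\tau\|_r.\tag{8}$$

*Step 2: the norm of $\Lambda_\tau$.* Fix $\tau$, and fix a value of $a^+$ for which $E$ holds. Then $r\beta^2\|a\|^2\le1/8$. The vector $u'=u-a^+$ is independent of $a^+$. Averaging $\Lambda_u$ over $u'$ gives a product $\Lambda'\Lambda''$ of likelihood ratios for the two independent blocks $P_{U^+}WP_U$ and $(I-P_{U^+})WP_U$.

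The first block undergoes a Gaussian shift of squared Mahalanobis length at most $d\beta^2\|a\|^2\|a^+\|^2$. Hence
$$\|\Lambda'\|_r\le\exp\big(\tfrac r2d\beta^2\|a\|^2\|a^+\|^2\big)\le\exp(d\|a^+\|^2/16).$$

In the second block, only the column in direction $a$ changes. After scaling by $\sqrt d$, its law changes from $\mathcal N(0,I)$ to $\mathcal N(b,(1+x)I)$ in some dimension $d'\le d$. Here
$$x=\theta\beta^2\|a\|^2\le128f,\qquad rx\le\tfrac18,\qquad\|b\|^2\le d\beta^2\|a\|^2f.$$
A Gaussian integral gives
$$\|\Lambda''\|_r^r=\big[(1+x)^{r-1}(1-(r-1)x)\big]^{-d'/2}\exp\Big(\frac{r(r-1)\|b\|^2}{2(1-(r-1)x)}\Big).$$
We use $\ln(1+x)\ge x-x^2/2$, and $\ln(1-y)\ge-y-y^2$ for $0\le y\le1/2$. This gives
$$\ln\|\Lambda''\|_r\le\tfrac12drx^2+r\|b\|^2\le8df+df/8\le9df.$$

Finally, $a^+$ is Gaussian in dimension at most $D\le df$. Its mean has squared norm at most $f$, and its covariance is at most $I/d$. So $\mathbb Ee^{d\|a^+\|^2/4}\le2^{D/2}e^{df/2}\le e^{df}$. By Minkowski's inequality, and because $\|a^+\|^2>64f$ on $E$,
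$$\|\Lambda_\tau\|_r\le e^{9df}\,\mathbb E\big[\mathbf 1_Ee^{d\|a^+\|^2/16}\big]\le e^{9df}e^{-12df}\,\mathbb Ee^{d\|a^+\|^2/4}\le e^{-2df}.$$
By (8), $\mathsf p\le e^{-df}$. Summing over $t$ proves the lemma. ∎

**Proof of Theorem 5.** Put
$$J=\Big\lfloor\frac{\ln d}{3840\,\eta}\Big\rfloor,\qquad f_j=3d^{-1/4}(1+192\eta)^j,\qquad\bar q_j=\frac{f_j-f_0}{3\eta}.$$
Then $\bar q_{j+1}=\bar q_j+64f_j$, and $f_j\le3d^{-1/5}$ for $j\le J$.

If $q_{t_j}\le\bar q_j$, then (7) gives $\|m_{t_j}\|^2\le f_j$. Lemma 5 then gives $q_{t_{j+1}}\le\bar q_{j+1}$, except with probability $De^{-df_j}$. By induction and a union bound, $q_{t_J}\le d^{-1/5}/\eta$ with probability $1-o(1)$.

Let $\mathcal E$ be the event $\sum_t\min\{1,\iota_t/d\}\le c_0\ln d/\eta$. Every stage except the last contributes at least $1/1024$ to this sum. For small $c_0$ and large $d$, the event $\mathcal E$ therefore implies $t_J=D$. Since $v\in V_D$,
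$$\Pr\big[\mathcal E,\ \langle u,v\rangle^2>d^{-1/5}/\eta\big]=o(1).\tag{9}$$

Given $Y$, the vector $u$ is independent of the run. Its conditional density depends only on $u^\top Yu$ and $\|u\|$, so it is invariant under the reflection $u\mapsto\tilde u=u-2\langle u,v_1\rangle v_1$. Hence (9) also holds for $\tilde u$. Moreover,
$$\max\{\langle u,v\rangle^2,\langle\tilde u,v\rangle^2\}\ge\langle u,v_1\rangle^2\langle v,v_1\rangle^2.$$
Suppose that $\langle v,v_1\rangle^2\ge1/2$ and that the conclusion of Lemma 3 holds. Then the right side is at least $\eta^2/6$. This exceeds $d^{-1/5}/\eta$ for large $d$, because $\eta^3\ge d^{-3/16}$. The event in the theorem thus has probability $o(1)$. ∎

### C PROOF OF THEOREM 4

For $\Delta\le\lambda\le200\Delta$ we have $\Phi(\lambda)\ge\Phi(200\Delta)/200^2$. It therefore suffices to treat $\lambda\ge200\Delta$. Put $\eta=\sqrt{32\Delta/\lambda}$, which lies in $[d^{-1/16},2/5]$, and draw $Y$ from (6).

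Let each record be *informative*, and equal to $I/2+Y/8$, with probability $\lambda$. Otherwise let it equal $I/2$. Call $Y$ *good* if $\|Y\|\le4$ and its eigengap is at least $\eta^2/2$. For good $Y$ the records are valid. Their mean $A=I/2+\lambda Y/8$ has top eigenvector $v_1(Y)$ and eigengap at least $\lambda\eta^2/16=2\Delta$.

We view the given algorithm as a channel algorithm for $Y$. The types of the records are independent of $Y$ and become part of its coins. The response to call $t$ is then a randomized function of $YQ_t$. If no valid record has the required gradients $(I/2+Y/8)Q_t$, the channel uses the record $I/2$ instead. This test depends only on $YQ_t$, and it changes nothing when $Y$ is good.

Let $\pi_t$ be the law of the response when all records in the batch equal $I/2$. Let $M_t$ be the number of informative records in the batch. By group privacy, the response has a density with respect to $\pi_t$, and its Kullback–Leibler divergence from $\pi_t$ is at most $\rho M_t^2$. Since $-p\ln p\le1$ for every $p>0$, the expected leakage given $M_t$ is at most $\rho M_t^2+1$.

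Given $Y$ and the history of the original algorithm, $M_t$ is binomial with parameters $B_t$ and $\lambda$. Thus $\mathbb EM_t^2\le\lambda^2B_t^2+\lambda B_t\le2\lambda^2B_t^2+1$. By concavity and $\rho\le1$,
$$\mathbb E\big[\min\{1,\iota_t/d\}\ \big|\ Y,\text{ history}\big]\le2\min\{1,\rho\lambda^2B_t^2/d\}+2/d.$$
This also holds for exact calls. There are at most $d^{3/4}$ calls, so
$$\mathbb E\Big[\sum_t\min\{1,\iota_t/d\}\ \Big|\ Y\Big]\le2\,\mathbb E[\Phi(\lambda)\mid Y]+2d^{-1/4}.\tag{10}$$

By Lemma 3, with probability at least $2/3-o(1)$ the matrix $Y$ is good and $\langle v,v_1\rangle^2\ge1/2$. By Theorem 5, with probability at least $1/2$ the matrix $Y$ is good and the sum in (10) exceeds $c_0\ln d/\eta$. So for some good $Y$ the left side of (10) is at least $c_0\ln d/(2\eta)$. The distribution defined by this $Y$ satisfies (5). ∎

### D PROOFS OF THE COROLLARIES

**Proof of Corollary 1.** Each claimed lower bound is $O(d^{23/32}\ln d)$, which is less than $d^{3/4}$. We may therefore assume $N\le d^{3/4}$, and then Theorem 4 applies. Put $\bar N=N\sqrt{\rho/d}$.

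*(a), lower bound.* Write the allowed batch sizes as $b_l\sqrt{d/\rho}$ for $l=1,\dots,L$, and let $x=1/\lambda$. Since $\sum_tB_t\le N$, Theorem 4 gives, for every $x\in[1,1/\Delta]$,
$$\frac{c\ln d}{\sqrt{x\Delta}}\le\bar N\max_l\min\Big\{\frac1{b_l},\frac{b_l}{x^2}\Big\}.$$
Put $H=\bar N\sqrt\Delta/(c\ln d)$. The inequality says that the $L$ intervals $[\,b_l^2/H^2,\ (Hb_l)^{2/3}\,]$ cover $[1,1/\Delta]$.

Such an interval with left endpoint $y$ has right endpoint $H^{4/3}y^{1/3}$. Covering the point $1$ forces $H\ge1$. Order a minimal subcover from left to right. By induction, its $l$-th right endpoint is at most
$$x_l=H^{2(1-3^{-l})},\qquad\text{since }x_0=1\text{ and }x_l=H^{4/3}x_{l-1}^{1/3}.$$
Thus $H^{2(1-3^{-L})}\ge1/\Delta$, which rearranges to $\bar N\ge c\ln d\cdot\Delta^{-e_L}$.

*(a), upper bound.* Now choose $H$ so that $x_L=1/\Delta$. For $l=1,\dots,L$, take $\lceil\Gamma\Delta^{-\xi}(x_{l-1}\Delta)^{-1/2}\rceil$ calls of size $\lceil H\sqrt{x_{l-1}d/\rho}\,\rceil$. For $x\in[x_{l-1},x_l]$, the identity $H^2x_{l-1}^{1/2}=x_l^{3/2}$ gives
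$$\Phi(1/x)\ge\Gamma\Delta^{-1/2-\xi}\min\{x_{l-1}^{-1/2},\ x_l^{3/2}/x^2\}\ge\Gamma\Delta^{-\xi}(x\Delta)^{-1/2}.$$
So (4) holds. The total cost is at most $4L\Gamma\Delta^{-1/2-\xi}H\sqrt{d/\rho}$, as claimed.

*(b).* Since $\min\{1,y^2\}\le y$, we have $\Phi(\Delta)\le\Delta\bar N$. Theorem 4 then gives $\bar N\ge c\ln d/\Delta$. Theorem 2 gives the upper bound, because $1/\Delta\le\sqrt{d/\rho}$.

*(c).* By (a), a polylogarithmic overhead requires $3^L=\Omega(\ln d/\ln\ln d)$.

For sufficiency take $\xi=1/4$. Let $z$ range over $1$ and those numbers $2^{(4/3)^l}$, $l\ge0$, that are at most $1/\Delta$. There are $O(\log\log d)$ such values. For each $z$, use $\lceil2\Gamma z\rceil$ calls of size $\lceil\sqrt{d/\rho}/(z\Delta)\rceil$, at cost $O(\Gamma\sqrt{d/\rho}/\Delta)$.

Given $\lambda$, the largest $z\le\lambda/\Delta$ satisfies $2z\ge(\lambda/\Delta)^{3/4}$. Each of its calls contributes $1$ to $\Phi(\lambda)$. So (4) holds. ∎

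**Proof of Corollary 2.** Apply Theorem 4 with $\lambda=m^2\Delta$. For large $d$,
$$m+\frac{T\rho m^4\Delta^2B^2}{d}\ge cm\ln d\ge2m,$$
which is the stated bound.

For the converse we check (4). If $\lambda\le m^2\Delta$, the large calls contribute at least $\Gamma\Delta^{-\xi}m$. If $\lambda>m^2\Delta$, the calls of size $B$ contribute at least
$$\Gamma\Delta^{-\xi}\min\{\Delta^{-1/2},\ (\lambda/\Delta)^2/m^3\}.$$
In both cases the contribution is at least $\Gamma\Delta^{-\xi}\sqrt{\lambda/\Delta}$, and Theorem 3 applies. ∎
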